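\documentclass[10pt]{article}
\usepackage{fullpage,parskip}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\E}{E}
\let\P\relax\DeclareMathOperator{\P}{P}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Err}{Err}
\newcommand{\Cc}{\mathcal C}\newcommand{\Dc}{\mathcal D}\newcommand{\Ec}{\mathcal E}
\newcommand{\Gc}{\mathcal G}\newcommand{\Jc}{\mathcal J}\newcommand{\Sc}{\mathcal S}
\newcommand{\Uc}{\mathcal U}
\newcommand{\xv}{\mathbf x}\newcommand{\xt}{\tilde{\mathbf x}}\newcommand{\xh}{\hat{\mathbf x}}
\newcommand{\cv}{\mathbf c}\newcommand{\dv}{\mathbf d}\newcommand{\ev}{\mathbf e}
\newcommand{\gv}{\mathbf g}\newcommand{\hv}{\mathbf h}\newcommand{\ov}{\mathbf o}
\newcommand{\qv}{\mathbf q}\newcommand{\rv}{\mathbf r}\newcommand{\sv}{\mathbf s}
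\newcommand{\uv}{\mathbf u}\newcommand{\vv}{\mathbf v}\newcommand{\wv}{\mathbf w}
\newcommand{\ze}{\boldsymbol\zeta}\newcommand{\ep}{\boldsymbol\varepsilon}
\newcommand{\ph}{\boldsymbol\phi}\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Limits of Plug-and-Play Snapshot Compressive Imaging under Saturation:\\
Optimal Error, Optimal Masks, and an Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Snapshot compressive imaging (SCI) adds $B$ masked frames on one sensor, whose pixels clip at a threshold $T$. The existing guarantee for this model concerns exhaustive search over a codebook, whereas plug-and-play (PnP) methods reach the signal model only through a denoiser. This paper determines, up to universal constants, the smallest worst-case error that PnP methods can attain. Consider a code with $R$ nats per pixel and distortion $\delta$, noise of variance $\sigma^2$, and Bernoulli masks that open $k$ frames per pixel on average, where $1\le k\le\min\{T,B\}/2$. The optimal mean squared error has order
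$\min\{1,\ \delta+\sqrt{kR(R+\delta)}+R\sigma^2/k\}$.
We attain it with a number of denoiser calls that does not depend on the image size, and we show that a better order requires exponentially many calls. Minimizing over $k$ gives an explicit density that is order-optimal among all binary or gray mask distributions. We also prove that overexposed regions can force every PnP method to lose accuracy in the well-exposed part of the image, although exhaustive search suffers no such loss.
\end{abstract}

\section{Introduction}

A snapshot compressive imaging (SCI) camera records a video or a spectral cube in one exposure. Each of $B$ frames passes through its own mask, the sensor adds the results, and software separates the frames afterwards \cite{survey}. Opening more mask elements lifts the signal above the sensor noise. It also drives the sum toward the saturation threshold, beyond which the reading is clipped.

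Zhao and Jalali \cite{sat} introduced a theory of this tradeoff. They bounded the error of an exhaustive search over the codewords of a compression code. By minimizing the bound, they obtained the rule that the mask density should stay below one half and should fall with the threshold. They also proposed SAPnet, a plug-and-play (PnP) method that alternates a clipping-aware update with a denoiser.

Two questions remain. First, their guarantee does not cover SAPnet or any other efficient method. What can be achieved when the signal model is available only through a denoiser? Second, their rule describes the minimizer of an upper bound. Which masks minimize the error that can actually be achieved?

We answer both questions up to universal constants, and the answers are linked. A dense nonnegative mask responds much more strongly to the mean brightness of a pixel than to its variation across frames. For a scene that lies in the codebook, this imbalance does not hurt exhaustive search, but it hurts every efficient PnP method. The best density is therefore set by computation as well as by noise and saturation.

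\noindent\textbf{Contributions.}
\begin{itemize}
\item We give a PnP algorithm for saturated SCI with a finite-sample guarantee (Theorem~\ref{thm:upper}). It allows any fixed probability of saturation below one, and its number of denoiser calls does not depend on the number of pixels.
\item We prove a matching lower bound for all algorithms that make subexponentially many calls (Theorem~\ref{thm:lower}). It covers codeword projection and minimum mean squared error (MMSE) denoising at every noise level, and it needs no complexity assumption.
\item We find a Bernoulli density that is order-optimal among all mask distributions, including gray and correlated ones (Corollary~\ref{cor:mask}).
\item We separate PnP recovery from exhaustive search (Theorem~\ref{thm:gap}). In particular, in a noise-limited regime, overexposing a fraction $\alpha$ of the image raises the optimal PnP error on the \emph{other} pixels from order $\Delta$ to order $\sqrt{\alpha\Delta}$.
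\end{itemize}

\noindent\textbf{Notation.}
Bold letters are vectors, $\one$ is the all-one vector, and $\|\cdot\|$ is the Euclidean norm. A vector $\xv\in\mathbb R^{nB}$ is split by pixel into blocks $\xv_1,\dots,\xv_n\in\mathbb R^B$. For a random vector, $\Var$ is the sum of the coordinate variances. The symbols $c,C$ denote positive universal constants that may change from line to line, and $C_v$ depends only on $v$. We write $f\gtrsim g$ for $f\ge cg$.

\section{Related Work}

\subsection{SCI reconstruction and its theory}
PnP methods \cite{pnp} are widely used in SCI \cite{pnpsci}. Jalali and Yuan \cite{jy} developed the compression-based analysis that we use. For Gaussian masks, they proved convergence of iterations that call a nearest-codeword map. Zhao and Jalali \cite{masks} treated Bernoulli masks. In our notation, their projected gradient guarantee needs $R$ of order at most $\delta^2/B^2$ and gives error of order $(k+B/k)^2\delta$. Both papers assume a linear sensor. The closest work is \cite{sat}, whose bound has a saturation term that stays positive as the rate, distortion and noise vanish. None of these guarantees comes with a converse.

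\subsection{Optical coding, saturation, and mask design}
Saturation and noise are known to limit the benefit of multiplexing \cite{schechner,cossairt}. Recovery from clipped measurements has been studied for sparse signals \cite{laska,foucart} and for low-dimensional sets \cite{sechaud}. Those recovery results concern generic sensing matrices, and they do not restrict how the signal model is accessed.

\subsection{Computation with denoisers}
Posterior sampling with a diffusion prior is hard under cryptographic assumptions \cite{gupta}, and there is evidence of hardness for ill-conditioned linear measurements \cite{bruna}. Xun and Price \cite{xun} use random codebooks to prove query lower bounds for unconditional sampling. Our question is the order of the estimation error for a given sensor.

Several of our tools are borrowed. Replacing unread data by random vectors is the \emph{random playout} method of online learning \cite{cbs,rss}. We combine it with dual averaging \cite{nesterov} and a quadratic penalty similar to that of $Q$-aggregation \cite{drz}. Identity \eqref{eq:identity} is a Bernoulli counterpart of the Gaussian identities used for nonlinear observations \cite{pv}. Lemma~\ref{lem:polytope} is a sparse variant of known facts about random polytopes \cite{gh,lprt}.

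\section{Problem statement}

\subsection{Saturated Observation Model}
The scene is $\xv\in[0,1]^{nB}$, with $B\ge2$. Pixel $j$ has a mask vector $\dv_j\in[0,1]^B$ and records
\begin{equation}\label{eq:model}
y_j=\min\{\ip{\dv_j}{\xv_j}+z_j,\ T\},
\end{equation}
where the $z_j$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ and independent of the masks. The case $\sigma=0$ is allowed. \emph{Bernoulli masks} have i.i.d.\ $\mathrm{Bern}(p)$ entries. For them we put $k=pB$ and assume $1\le k\le B/2$.

For Bernoulli masks and $v\in(0,1]$, call pixel $j$ \emph{$v$-exposed} if
\[
\P\big(\ip{\dv_j}{\xv_j}+z_j\le T-1\big)\ge v .
\]
Let $\Gc$ be the set of these pixels, and call the others \emph{overexposed}. The set $\Gc$ is unknown to the algorithm. By Markov's inequality, a pixel is $\frac14$-exposed whenever its mean intensity over the frames is at most $(T-1)/(2k)$.

\subsection{Compression-Based Signal Model}
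Fix $0<R\le1$ and $\delta\ge0$. A codebook $\Cc$ is a list of at most $e^{nR}$ points of $[0,1]^{nB}$. A code with $r$ bits per entry has $R=Br\ln2$. The pair $(\Cc,\xv)$ is \emph{admissible} if some $\xt\in\Cc$ satisfies $\|\xv-\xt\|^2\le nB\delta$. As in \cite{sat,jy,masks}, the pair is fixed before the masks are drawn. The error on a set $\Jc$ of pixels is
\[
\Err_{\Jc}(\xh)=\frac1{nB}\E\sum_{j\in\Jc}\|\xv_j-\xh_j\|^2 ,
\]
with expectation over the masks, the noise and the algorithm. The \emph{worst-case error} is the supremum over admissible pairs of the error on all $n$ pixels.

\subsection{Plug-and-Play Recovery}
Let $\Dc_0(\sv)$ be the codeword nearest to $\sv$, with ties broken lexicographically. For $\tau>0$, let
\[
\Dc_\tau(\sv)=\frac{\sum_{\cv\in\Cc}\cv\, e^{-\|\cv-\sv\|^2/2\tau^2}}{\sum_{\cv\in\Cc}e^{-\|\cv-\sv\|^2/2\tau^2}}
\]
be the MMSE denoiser for the uniform prior on $\Cc$. A \emph{PnP algorithm} knows the masks, the measurements and the scalar parameters. It learns about $\Cc$ only by calling $\Dc_\tau(\sv)$ at adaptively chosen pairs $(\sv,\tau)$. Its other computation is unrestricted.

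The algorithm is \emph{$\gamma$-limited} if it makes at most $e^{\gamma n}$ calls and the replies with $\tau>0$ have precision $e^{-\gamma n}$. By this we mean that independent Gaussian noise of that standard deviation is added to each entry. Replies with $\tau=0$ are exact. The model includes projected gradient descent, SAPnet and diffusion samplers when they are run with these denoisers.

\section{Theoretical Analysis}\label{sec:theory}

Put $\bar T=\min\{T,B\}$ and define
\begin{align}
\Delta(k)&=\delta+\sqrt{kR(R+\delta)}+\frac{R\sigma^2}{k},\label{eq:Delta}\\
\Delta^*&=\delta+R+(R\sigma)^{2/3}(R+\delta)^{1/3}+\frac{R\sigma^2}{\bar T}.\label{eq:Deltastar}
\end{align}
Our first theorem shows that $\Delta(k)$ can be attained efficiently.

\begin{theorem}\label{thm:upper}
Consider Bernoulli masks and an admissible pair for which all but at most $\alpha n$ pixels are $v$-exposed. Given $v$ and $\alpha\in[0,1]$, the algorithm of Section~\ref{sec:alg} returns $\xh\in[0,1]^{nB}$ with
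\[
\Err_{\Gc}(\xh)\le C_v\Big(\Delta(k)+\sqrt{\alpha\,\Delta(k)}\Big).
\]
It calls only $\Dc_0$, and does so at most $C_v\sqrt k\,R^{-3/2}$ times. If $\alpha=0$, it makes at most $C_v\sqrt k\,R^{-1}\ln(2/R)$ calls.
\end{theorem}

The first and last terms of \eqref{eq:Delta} come from compression and noise. The middle term grows with the density even when no pixel saturates. The next theorem shows that all three terms are needed.

\begin{theorem}\label{thm:lower}
Fix all parameters other than $n$. There is $\gamma>0$ such that, for all large $n$, every $\gamma$-limited PnP algorithm has worst-case error at least
\begin{itemize}
\item[(a)] $c\min\{1,\Delta(k)\}$ for Bernoulli masks;
\item[(b)] $c\min\{1,\Delta^*\}$ for every joint distribution of the masks on $[0,1]^{nB}$, provided $\sigma\le T$.
\end{itemize}
The constant $c$ is universal.
\end{theorem}

The obstacle is not a mismatched denoiser. In the hard instances, $\xt$ is asymptotically a uniform draw from $\Cc$. Combining the two theorems gives the mask-design rule.

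\begin{corollary}\label{cor:mask}
Let $T\ge\max\{2,\sigma\}$, and take $\gamma$ and $n$ as in Theorem~\ref{thm:lower}. For Bernoulli masks with $k\le\bar T/2$, the optimal worst-case PnP error is $\min\{1,\Delta(k)\}$ up to universal factors. The optimum over all mask distributions is $\min\{1,\Delta^*\}$ up to universal factors. This order is attained by Bernoulli masks of density
\begin{equation}\label{eq:pstar}
p^*=\min\left\{\frac12,\ \ \frac{T}{2B},\ \ \frac1B\max\Big\{1,\ \sigma^{4/3}\Big(\frac{R}{R+\delta}\Big)^{1/3}\Big\}\right\}.
\end{equation}
\end{corollary}

The density $p^*$ is at most one half and is nondecreasing in $T$. Thus the qualitative rule of \cite{sat} holds for an order-optimal design. The third entry of \eqref{eq:pstar} is a separate ceiling. Once it is active, a larger threshold improves the optimal PnP error by at most a constant factor.

The last theorem shows that these limits are computational, and it explains the term $\sqrt{\alpha\Delta(k)}$.

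\begin{theorem}\label{thm:gap}
Consider Bernoulli masks, $\delta=0$ and $v=1/8$.
\begin{itemize}
\item[(a)] Maximum likelihood search over $\Cc$ has $\Err_\Gc\le CR(1+\sigma^2/k)$, however many pixels are overexposed.
\item[(b)] Suppose that $2\le T\le k/8$, $\sigma>0$, $0<\alpha\le(T/k)^2$, and
\begin{equation}\label{eq:blown}
e^{-k/32}+e^{-k^2/(512\sigma^2)}\le c\min\{1,R/(\alpha B)\}.
\end{equation}
There is $\gamma>0$ such that the following holds for all large $n$. For every $\gamma$-limited PnP algorithm, some admissible pair with at most $\alpha n$ overexposed pixels has
\[
\Err_\Gc\ge c\min\Big\{\alpha,\ \sqrt{\alpha R\sigma^2/k}\Big\}.
\]
\end{itemize}
\end{theorem}

There are two gaps here. First, take $p=1/2$, $T\ge B$ and $\sigma=0$. Exhaustive search has error $O(R)$, while the optimal PnP error has order $\min\{1,R\sqrt B\}$. Second, take $\sigma^2\ge k^{3/2}$ and $\alpha\ge\Delta(k)$ in part (b). Then $\Delta(k)$ has order $R\sigma^2/k$. On the exposed pixels, exhaustive search has error $O(\Delta(k))$, while the optimal PnP error has order exactly $\sqrt{\alpha\Delta(k)}$.

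\section{Saturation-Aware PnP Reconstruction}\label{sec:alg}

The algorithm has three parts: a residual computed from one pixel, a stage that combines residuals with denoiser calls, and a schedule of stages. Set
\[
\theta^2=\frac{1024}{v}\Big(\sigma^2+k^{3/2}\sqrt{1+\delta/R}\Big),\qquad
K=1+\frac{2k^2}{\theta^2},\qquad \nu=\frac{16\theta}{\sqrt p},
\]
and let $\psi(t)=\max\{-\theta,\min\{t,\theta\}\}$.

\textbf{The residual.} Consider one pixel with data $(\dv,y)$ and a current guess $\uv\in[0,1]^B$. Put
\[
t_\uv=\min\{p\ip{\one}{\uv},T\},\qquad H(t)=\psi(\min\{t,T\}-t_\uv).
\]
Simulate $y'=\min\{\ip\dv\uv+z',T\}$ with fresh $z'\sim\mathcal N(0,\sigma^2)$. The residual is $\qv(\dv,y;\uv)=\qv'+\qv''\in\mathbb R^B$, where
\begin{equation}\label{eq:residual}
q'_b=\frac{d_b}{p}H(y)-\frac{1-d_b}{1-p}H(y+u_b),\qquad
\qv''=\frac{B}{\theta^2}\,\psi(y-y')\,\dv .
\end{equation}
The first part compares a frame that is open with one that is closed and then filled in with its guessed value. Adding light commutes with clipping, so the mean of this comparison never has the wrong sign. The second part corrects large errors in brightness.

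\textbf{A stage.} A \emph{playout of density $a'$} is a random vector $\gv$ with $n$ independent blocks. Each block is zero with probability $1-a'$. Otherwise it is equally likely to be a $\mathcal N(\mathbf 0,\nu^2I)$ vector or to be $\pm\nu(\dv'-p\one)/\sqrt p$, with a fair sign and a fresh Bernoulli mask vector $\dv'$. Playouts stand in for the residuals that have not yet been read. Algorithm~\ref{alg:stage} marks a pixel as \emph{used} when it reads its data.

\begin{algorithm}[h]
\caption{$\mathrm{Stage}(\ze,a,\beta)$}\label{alg:stage}
\begin{algorithmic}[1]
\REQUIRE Center $\ze\in\Cc$; sampling budget $a\in(0,1]$; penalty $\beta\in(0,1]$.
\STATE Set $\mu=a\beta$, $m=\lceil2K/\beta\rceil$, $M=\lceil1/R\rceil$ and $\sv=\mathbf 0$.
\FOR{$t=1$ \textbf{to} $m$}
\STATE Set $\uv=\ze$.
\FOR{$i=1$ \textbf{to} $M$}
\STATE Let $\gv$ be the sum of $m-t+1$ fresh playouts of density $a/m$.
\STATE Denoise and average: $\uv\leftarrow(1-\frac1i)\uv+\frac1i\Dc_0\big(2\ze-\uv+(\sv+\gv)/\mu\big)$.
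\ENDFOR
\STATE Set $\uv^t=\uv$. Select each unused pixel independently with probability $a/m$.
\STATE For each selected $j$, add $\qv(\dv_j,y_j;\uv^t_j)$ to $\sv_j$ and mark $j$ as used.
\ENDFOR
\STATE \textbf{Output:} $\bar\uv=\frac1m\sum_t\uv^t$.
\end{algorithmic}
\end{algorithm}

\textbf{The schedule.} A \emph{run} starts with all pixels unused and $\ze^0=\Dc_0(\mathbf 0)$. Let $L=\lceil\log_4(1/R)\rceil$ and $\beta_0=1/(64C_1)$, with $C_1$ from Lemma~\ref{lem:stage}. For $\ell=1,\dots,L$, do the following.
\begin{enumerate}
\item Compute $\mathrm{Stage}(\ze^{\ell-1},2^{\ell-L-8},\beta_0)$.
\item On all used pixels, overwrite the result with $\ze^{\ell-1}$.
\item Apply $\Dc_0$ to obtain $\ze^\ell$.
\end{enumerate}
The run returns $\mathrm{Stage}(\ze^L,2^{-8},\beta_1)$, where $\beta_1=\min\{1,\sqrt{\Delta(k)/\alpha}\}$.

The selections do not depend on the data, and a run uses each pixel independently with probability at most $1/64$. We can therefore couple two runs so that no pixel is used in both. The estimate $\xh_j$ is taken from a run that did not use pixel $j$.

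Since $K\le2\sqrt k$ and $\beta_1\ge\sqrt R$, the number of calls is as stated in Theorem~\ref{thm:upper}. Each call comes with $O(nB)$ arithmetic operations on average.

\section{Proofs of Main Theory}

\subsection{Proof of Theorem~\ref{thm:upper}}

Write $\Delta=\Delta(k)$. The choice of $\theta$ gives
\begin{equation}\label{eq:params}
K(\delta+R)\le2\Delta,\qquad \nu^2R/B\le C_v\Delta .
\end{equation}
We first compute the mean residual of a single pixel.

\begin{lemma}\label{lem:pixel}
Let $\xv,\uv\in[0,1]^B$ and $\wv=\xv-\uv$. Then $\E\qv=\Gamma\wv$ for a symmetric matrix $0\preceq\Gamma\preceq KI$ that depends on $\xv$ and $\uv$. If the pixel is $v$-exposed, then $\wv^\top\Gamma\wv\ge v\|\wv\|^2/128$.
\end{lemma}

\begin{proof}
Let $S=\ip\dv\xv+z$ and $S_b=S-d_bx_b$. We have $H(y)=H(S)$. Since $u_b\ge0$, we also have $H(y+u_b)=H(S+u_b)$. As $S_b$ is independent of $d_b$,
\begin{equation}\label{eq:identity}
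\E q'_b=\E\big[H(S_b+x_b)-H(S_b+u_b)\big]=g_bw_b,\qquad
g_b=\E\int_0^1H'(S_b+u_b+tw_b)\,dt\in[0,1].
\end{equation}
Given $\dv$, the mean of $\psi(y-y')$ is a nondecreasing $1$-Lipschitz function of $\ip\dv\xv$. By symmetry it vanishes at $\ip\dv\uv$. Hence it equals $g(\dv)\ip\dv\wv$ for some $g(\dv)\in[0,1]$. We may thus take
\[
\Gamma=\mathrm{diag}(g_b)+\frac B{\theta^2}\E[g(\dv)\dv\dv^\top].
\]
The bound $\Gamma\preceq KI$ follows from $\E\dv\dv^\top\preceq2pkI$.

Now let the pixel be $v$-exposed. Put $\omega=4\sqrt{(k+\sigma^2)/v}\ge4$. Below we use only that $\theta\ge8\omega$. With $\bar S=\E S$, Chebyshev's inequality gives $\P(|S-\bar S|>\omega)\le v/16$. So the event $\{S\le T-1,\ |S-\bar S|\le\omega\}$ has probability at least $v/2$. In particular $\bar S\le T+\omega$.

\emph{Case 1: $|\bar S-t_\uv|\le\theta/2$.} On this event, $H$ has slope one throughout $[S-1,S+1]$, which contains $[S_b,S_b+1]$. Therefore $g_b\ge v/2$ for every $b$.

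\emph{Case 2: $|\bar S-t_\uv|>\theta/2$.} Because $T\ge\bar S-\omega$, we have $|y-\bar S|\le\omega$ with probability at least $15/16$. Likewise $|y'-t_\uv|\le\omega$ with probability at least $15/16$. When both hold, $\psi(y-y')$ has the sign of $\bar S-t_\uv$ and magnitude at least $\theta/4$. Thus $|\E\psi(y-y')|\ge\frac78\cdot\frac\theta4-\frac\theta8=\frac{3\theta}{32}$. Using $g\ge g^2$ and Jensen's inequality,
\[
\wv^\top\Gamma\wv\ge\frac B{\theta^2}\big(\E[g(\dv)\ip\dv\wv]\big)^2\ge\frac B{128}\ge\frac{\|\wv\|^2}{128}.\qedhere
\]
\end{proof}

Next we show that a playout dominates the fluctuation of the residuals.

\begin{lemma}\label{lem:playout}
Fix $\uv\in[0,1]^{nB}$ and a set of pixels, and select each pixel of the set independently with probability $a'$. Let $\rv_j=\qv(\dv_j,y_j;\uv_j)$ for selected $j$, and $\rv_j=\mathbf 0$ otherwise. Let $\gv$ be a playout of density $a'$. Then $\E f(\rv-\E\rv)\le\E f(\gv)$ for every convex Lipschitz $f$. Moreover, for $\hv\in[-1,1]^{nB}$ and $0\le\lambda\le\nu^{-2}$,
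\begin{equation}\label{eq:mgf}
\E e^{\lambda\ip\gv\hv}\le\exp(2a'\nu^2\lambda^2\|\hv\|^2).
\end{equation}
\end{lemma}

\begin{proof}
By independence we may replace one block at a time. For a pixel outside the set, Jensen's inequality suffices. For a pixel in the set, \eqref{eq:residual} gives $\qv=\xi(\dv-p\one)+\ev$, where
\[
\xi=\frac{H(y)}{p(1-p)}+\frac B{\theta^2}\psi(y-y'),\qquad
e_b=\frac k{\theta^2}\psi(y-y')-\frac{1-d_b}{1-p}\big(H(y+u_b)-H(y)\big).
\]
Since $\theta^2\ge k^{3/2}\ge k$, we have $|\xi|\le3\theta/p$ and $\|\ev\|\le(k/\theta+2)\sqrt B\le3\theta/\sqrt p$.

Let $f_s(\hv)=(f(\hv)+f(-\hv))/2$. This function is even and convex, so it is nondecreasing along rays from the origin. Symmetrization with an independent copy gives
\[
\E f(\rv_j-\E\rv_j)\le\E f_s(2\rv_j)
\le(1-a')f(\mathbf 0)+\frac{a'}2\E f_s\big(4\xi(\dv-p\one)\big)+\frac{a'}2\E f_s(4\ev).
\]
In the middle term we may replace $4\xi$ by $\nu/\sqrt p$. For the last term, let $\hv$ be standard Gaussian. Conditioning on the sign of $\ip\hv\vv$ shows that $\E f(\nu\hv)\ge f_s(\sqrt{2/\pi}\,\nu\vv)$ for every unit vector $\vv$. As $4\|\ev\|\le\sqrt{2/\pi}\,\nu$, the first claim follows.

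For $|t|\le1$ we have $\E e^{t(d_b-p)}\le e^{pt^2}$, and $\nu\lambda/\sqrt p\le1$. So either kind of nonzero block has moment generating function at most $\exp(\nu^2\lambda^2\|\hv_j\|^2)$. The exponent is at most $B/\nu^2\le1$. Now $e^t\le1+2t$ on $[0,1]$ gives \eqref{eq:mgf}.
\end{proof}

\begin{lemma}\label{lem:stage}
Condition on the history of a run before a stage. Let $\Uc$ be the set of used pixels at the end of that stage. For some $C_1\ge1$ depending only on $v$,
\[
\frac1{nB}\E\sum_{j\in\Gc\setminus\Uc}\|\xv_j-\bar\uv_j\|^2
\le C_1\Big(\beta\,\frac{\|\xt-\ze\|^2}{nB}+\frac\Delta{a\beta}\Big).
\]
\end{lemma}

\begin{proof}
Let $\gv^1,\dots,\gv^m$ be independent playouts of density $a/m$. For $0\le t\le m$, define
\begin{align*}
\Phi(\sv)&=\max_{\cv\in\Cc}\big\{\ip\sv{\cv-\ze}-\tfrac\mu2\|\cv-\ze\|^2\big\},\\
F_t(\sv)&=\E\Phi(\sv+\gv^{t+1}+\dots+\gv^m),\\
\Psi_t(\sv)&=\min_\vv\big\{F_t(\sv-\mu\vv)+\tfrac\mu2\|\vv\|^2\big\}.
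\end{align*}
The maximum in $\Phi$ is attained at $\Dc_0(\ze+\sv/\mu)$. Each $F_t$ is convex and Lipschitz, with subgradients in $\mathrm{conv}(\Cc)-\ze$. Let $\sv^t$ be the value of $\sv$ after round $t$. Let $\vv^t$ attain $\Psi_{t-1}(\sv^{t-1})$, and put $\uv^t_*=\ze+\vv^t$.

\emph{The inner loop.} Optimality gives $\vv^t\in\partial F_{t-1}(\sv^{t-1}-\mu\vv^t)$, so $\uv_*^t\in[0,1]^{nB}$. If $\cv$ is the reply at the iterate $\uv$, then $\E[\cv\mid\uv]-\ze\in\partial F_{t-1}(\sv^{t-1}-\mu(\uv-\ze))$. Monotonicity of the subdifferential yields $\ip{\E[\cv\mid\uv]-\uv_*^t}{\uv-\uv^t_*}\le0$. Hence the mean squared distance $E_i$ from the $i$th iterate to $\uv_*^t$ satisfies $i^2E_i\le(i-1)^2E_{i-1}+nB$. Therefore
\begin{equation}\label{eq:inner}
\E\|\uv^t-\uv_*^t\|^2\le nB/M\le nBR .
\end{equation}

\emph{One round.} Condition on everything up to the computation of $\uv^t$. The data of the unused pixels are independent of this history. By Lemma~\ref{lem:pixel}, $\rv^t=\sv^t-\sv^{t-1}$ has conditional mean $\bar\rv^t=\frac am\Gamma_t\wv^t$, where $\wv^t=\xv-\uv^t$. Here $\Gamma_t$ is block diagonal and vanishes on previously used pixels. Take $\vv=\vv^t+\bar\rv^t/\mu$ in the definition of $\Psi_t$ and apply Lemma~\ref{lem:playout} to $F_t$. Conditionally,
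\begin{align}
\E\Psi_t(\sv^t)&\le F_{t-1}(\sv^{t-1}-\mu\vv^t)+\tfrac\mu2\|\vv^t+\bar\rv^t/\mu\|^2\nonumber\\
&=\Psi_{t-1}(\sv^{t-1})+\ip{\bar\rv^t}{\vv^t}+\frac{\|\bar\rv^t\|^2}{2\mu}.\label{eq:step}
\end{align}

\emph{The endpoints.} Let $\lambda=\beta/(4\nu^2)$. By \eqref{eq:mgf}, each codeword satisfies
\[
\E\exp\Big(\lambda\ip{\textstyle\sum_t\gv^t}{\cv-\ze}-\tfrac{\lambda\mu}2\|\cv-\ze\|^2\Big)\le1.
\]
Summing over $\Cc$ and using Jensen's inequality gives $\Psi_0(\mathbf 0)\le F_0(\mathbf 0)\le nR/\lambda$. Taking $\cv=\xt$ in $\Phi$ and then minimizing over $\vv$ gives $\Psi_m(\sv)\ge\ip\sv{\xt-\ze}-\mu\|\xt-\ze\|^2$. Summing \eqref{eq:step}, we obtain
\begin{equation}\label{eq:regret}
\sum_{t=1}^m\E\Big[\ip{\bar\rv^t}{\xt-\uv_*^t}-\frac{\|\bar\rv^t\|^2}{2\mu}\Big]
\le\mu\|\xt-\ze\|^2+\frac{4\nu^2nR}\beta .
\end{equation}

Write $\xt-\uv^t_*=\wv^t-\ev^t$. By \eqref{eq:inner}, $\E\|\ev^t\|^2\le2nB(\delta+R)$. With $G_t=(\wv^t)^\top\Gamma_t\wv^t$, we have
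\[
\ip{\Gamma_t\wv^t}{\wv^t-\ev^t}\ge\tfrac34G_t-K\|\ev^t\|^2,\qquad
\frac{\|\bar\rv^t\|^2}{2\mu}\le\frac{aKG_t}{2\beta m^2}\le\frac am\cdot\frac{G_t}4 .
\]
So \eqref{eq:regret} implies
\[
\frac1m\sum_t\E G_t\le4KnB(\delta+R)+2\beta\|\xt-\ze\|^2+\frac{8\nu^2nR}{a\beta}.
\]
Finally, $G_t\ge\frac v{128}\sum_{j\in\Gc\setminus\Uc}\|\wv^t_j\|^2$ by Lemma~\ref{lem:pixel}. Convexity and \eqref{eq:params} complete the proof.
\end{proof}

We now prove the theorem. Let $\Uc_*$ be the set of all pixels used in a run. For a codeword $\cv$, put $h_j=\|\cv_j-\xt_j\|^2/B\in[0,1]$. Then $\E\exp(h_j1_{\{j\in\Uc_*\}})\le e^{h_j/32}$. Multiplying over pixels and summing over codewords gives
\begin{equation}\label{eq:used}
\E\max_{\cv\in\Cc}\Big\{\sum_{j\in\Uc_*}\|\cv_j-\xt_j\|^2-\frac1{32}\|\cv-\xt\|^2\Big\}\le nBR .
\end{equation}
Let $e_\ell=\E\|\ze^\ell-\xt\|^2/(nB)$. Applying $\Dc_0$ at most doubles the distance to $\xt$. Before that step, the used pixels are controlled by \eqref{eq:used}, and the unused exposed pixels by Lemma~\ref{lem:stage}. The remaining pixels contribute at most $\alpha$. Hence
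\[
e_\ell\le4\Big[\frac{e_{\ell-1}}{32}+R+2\delta+2C_1\Big(\beta_0e_{\ell-1}+\frac{2^{L-\ell+8}\Delta}{\beta_0}\Big)+\alpha\Big]
\le\frac{e_{\ell-1}}4+4\alpha+C_v2^{L-\ell}\Delta .
\]
Since $e_0\le1$ and $4^{-L}\le R\le\Delta$, we get $e_L\le C_v(\alpha+\Delta)$. By Lemma~\ref{lem:stage}, the last stage has error at most
\[
C_v\big(\beta_1(\alpha+\Delta)+\Delta/\beta_1\big)\le C_v\big(\Delta+\sqrt{\alpha\Delta}\big)
\]
on $\Gc\setminus\Uc_*$. Adding the errors of the two runs proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We add \emph{decoys} to the codebook, so that every query is very likely to be closer to a decoy than to the true codeword. Let $O$ denote the masks and measurements together. All scenes below are independent of the masks and the noise. They are built from variables that are independent across pixels, and these variables remain independent across pixels given $O$. The constants $c',C'$, and those implied by $\Omega(n)$, may depend on any parameter except $n$.

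\begin{lemma}\label{lem:hide}
Let $\xv,\xt\in[0,1]^{nB}$ be random, with $\|\xv-\xt\|^2\le nB\delta$. Let $\Sc\subset[0,1]^{nB}$ be a fixed set of at most $e^{nR/2}$ decoys, and let $\Ec$ be an event determined by $O$. Suppose that for every $\sv$ there is $W(\sv)>0$ with the following properties.
\begin{itemize}
\item[(i)] The squared distances from $\sv$ to the decoys and to the possible values of $\xt$ all lie within $C'W(\sv)$ of each other.
\item[(ii)] On $\Ec$, with conditional probability at least $1-e^{-\Omega(n)}$ given $O$, uniformly in $\sv$,
\[
\|\xt-\sv\|^2\ge\min_{\cv\in\Sc}\|\cv-\sv\|^2+c'W(\sv).
\]
\end{itemize}
Then for small $\gamma$, every $\gamma$-limited algorithm and every fixed pixel set $\Jc$, some admissible pair, whose scene is a possible value of $\xv$, has
\[
\Err_\Jc\ge\frac1{nB}\E\big[1_\Ec\Var(\xv_\Jc\mid O)\big]-o(1).
\]
\end{lemma}

\begin{proof}
Let $\Cc$ consist of $\Sc$, $\xt$, and enough independent copies of $\xt$ to reach length $\lfloor e^{nR}\rfloor$. Compare the real execution with one whose denoisers use the list with the entry $\xt$ deleted. In the second execution, the queries and the output are independent of the scene given $O$. Its conditional squared error on $\Jc$ is therefore at least $\Var(\xv_\Jc\mid O)$. On $\Ec$, a union bound shows that all its queries satisfy the inequality in (ii), except with probability $e^{\gamma n-\Omega(n)}$.

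At such a query the two versions of $\Dc_0$ agree. For $\tau>0$, put $t=W(\sv)/(2\tau^2)$. By (i) and (ii), the entry $\xt$ has weight at most
\[
\min\{e^{-c't},\ |\Cc|^{-1}e^{C't}\}\le|\Cc|^{-c'/(c'+C')}=e^{-\Omega(n)}
\]
in $\Dc_\tau(\sv)$. So the two noisy replies are within $e^{\gamma n-\Omega(n)}$ in total variation. On $\Ec$ we can thus couple the executions to agree, except with probability $e^{2\gamma n-\Omega(n)}=o(1)$. We may assume that the output lies in the unit cube, so the normalized loss is at most one. The bound then holds on average over $(\Cc,\xv)$, and hence for some pair.
\end{proof}

Fix $\eta=2^{-14}$ and $c_0=\eta^2/48$. Call $\sv\in\{-1,0,1\}^N$ \emph{sparse} if $\|\sv\|^2\le\eta N$. Define
\begin{equation}\label{eq:support}
h_\rho(\ph)=\max\{\ip\uv\ph:\uv\in[-1,1]^N,\ \|\uv\|^2\le\rho\}
=\min_{\ph=\ph'+\ph''}\big(\|\ph'\|_1+\sqrt\rho\,\|\ph''\|\big).
\end{equation}
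The second expression is the usual formula for the support function of an intersection.

\begin{lemma}\label{lem:polytope}
For large $N$ and $1\le\rho\le c_0N$, there is a set of at most $\lceil N^4e^{4\rho/\eta}\rceil$ sparse vectors over which $\max_\sv\ip\sv\ph\ge h_\rho(\ph)/4$ for all $\ph\in\mathbb R^N$.
\end{lemma}

\begin{proof}
Under a law $P$, let the coordinates of $\sv$ be independent, equal to $1$ and $-1$ with probability $\eta/4$ each, and zero otherwise. Fix a unit vector $\ph$. Let $\uv$ attain $h=h_\rho(\ph)\ge1$. Define $P_\uv$ by resetting each $s_i$ to $\mathrm{sign}(u_i)$ independently with probability $|u_i|$. Then $P_\uv$ has mean $\uv$, and
\[
\E_P(dP_\uv/dP)^2=\prod_i\big(1+u_i^2(4/\eta-1)\big)\le e^{4\rho/\eta}.
\]
Since $\ip\sv\ph\le\sqrt N$, we have $P_\uv(\ip\sv\ph>h/2)\ge1/(2\sqrt N)$. By Cauchy--Schwarz, $P(\ip\sv\ph>h/2)\ge e^{-4\rho/\eta}/(4N)$. By Chernoff's bound, $\sv$ fails to be sparse with $P$-probability at most $e^{-\eta N/6}$. For large $N$ this is less than half of the previous bound.

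Draw $\lceil N^4e^{4\rho/\eta}\rceil$ samples from $P$ and keep the sparse ones. The probability that none has $\ip\sv\ph>h/2$ is at most $e^{-N^3/8}$. The unit sphere has a $1/(8\sqrt N)$-net with at most $(17\sqrt N)^N$ points, so some draw works for the whole net. Both $h_\rho$ and $\max_\sv\ip\sv\cdot$ are $\sqrt N$-Lipschitz. For every unit $\ph$, the maximum is therefore at least $h_\rho(\ph)/2-3/16\ge h_\rho(\ph)/4$.
\end{proof}

\begin{lemma}\label{lem:decoy}
Let $\xt=\ov+\sum_iL_i\uv_i$, with one or two terms, a fixed $\ov\in[0,1]^{nB}$ and fixed linear maps $L_i$. Each $\uv_i\in[-1,1]^{N_i}$ is random and has at most $B$ coordinates per pixel. Suppose that
\[
\E\|\E[\uv_i\mid O]\|^2\le\rho_i/4,\qquad \Omega(n)\le\rho_i\le c_0\min\{N_i,nR\}.
\]
Suppose also that every $\cv=\ov+16\sum_iL_i\sv_i$ with sparse $\sv_i$ lies in $[0,1]^{nB}$ and always satisfies $\|\xt-\ov\|^2\ge\|\cv-\ov\|^2+\Omega(n)$. Then (i) and (ii) of Lemma~\ref{lem:hide} hold for a suitable $\Sc$, with
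\[
\Ec=\{\|\E[\uv_i\mid O]\|^2\le\rho_i\text{ for each }i\},\qquad\P(\Ec)\ge\tfrac12 .
\]
\end{lemma}

\begin{proof}
Markov's inequality gives $\P(\Ec)\ge1/2$. Let $\Sc$ consist of the points $\cv$ for which each $\sv_i$ lies in the set of Lemma~\ref{lem:polytope}. For large $n$ there are at most $e^{nR/2}$ of them. For a query $\sv$, put $\ph_i=L_i^\top(\sv-\ov)$ and $W(\sv)=n+\sum_i\|\ph_i\|_1$. Expanding squares about $\ov$ gives (i).

Condition on $O$ in $\Ec$, and let $\bar\uv_i=\E[\uv_i\mid O]$. Split $\ph_i=\ph_i'+\ph_i''$ optimally in \eqref{eq:support}. Then $\ip{\bar\uv_i}{\ph_i}\le h_{\rho_i}(\ph_i)$ and $\ip{\uv_i-\bar\uv_i}{\ph'_i}\le2\|\ph_i'\|_1$. Hoeffding's inequality over the pixels gives $\ip{\uv_i-\bar\uv_i}{\ph''_i}\le2\sqrt{\rho_i}\|\ph_i''\|$, except with probability $e^{-2\rho_i/B}$. Hence $\ip{\uv_i}{\ph_i}\le3h_{\rho_i}(\ph_i)$. Some decoy $\cv$ has $16\ip{\sv_i}{\ph_i}\ge4h_{\rho_i}(\ph_i)$ for each $i$. For this decoy,
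\[
\|\xt-\sv\|^2-\|\cv-\sv\|^2\ge\Omega(n)+2\sum_ih_{\rho_i}(\ph_i).
\]
Since $h_{\rho_i}(\ph_i)\ge\sqrt{\rho_i/N_i}\,\|\ph_i\|_1$, this proves (ii).
\end{proof}

Our main scenes have random signs across frames and a small random brightness offset. The offset reduces what a measurement reveals about the signs.

\begin{lemma}\label{lem:faint}
Let one pixel equal $o\one+A(\ep+\xi\one)$, where $0<A\le1$ and $\ep$ is uniform on $\{\pm1\}^B$. Let $\xi$ be independent of $\ep$, with density $J^{-1/2}\cos^2(\pi t/(2\sqrt J))$ on $[-\sqrt J,\sqrt J]$; if $J=0$, let $\xi=0$. For a fixed $\dv\in[0,1]^B$ with $\kappa=\|\dv\|_1$,
\[
\E\|\E[\ep\mid y]\|^2\le\min\Big\{\frac{\pi^2}{J\max\{\kappa,1\}},\ \frac{A^2\kappa}{\sigma^2}\Big\}.
\]
If the entries of the pixel are always at least $1/4$ and $\sigma\le T$, the left side is also at most $16T/\sigma^2$. A bound with zero denominator is read as $+\infty$.
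\end{lemma}

\begin{proof}
Write $\mathsf h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. If $P_\pm$ is the law of $y$ given $\varepsilon_b=\pm1$, then
\[
\E\big(\E[\varepsilon_b\mid y]\big)^2=\int\frac{(dP_+-dP_-)^2}{2(dP_++dP_-)}\le\mathsf h^2(P_+,P_-).
\]
Flipping $\varepsilon_b$ shifts the unclipped measurement by $2Ad_b$. In a family with Fisher information at most $I$, a parameter shift of $t$ gives $\mathsf h^2\le It^2/4$. By convexity and data processing, we may fix the other signs and keep only one of the two noise sources. The offset $A\kappa\xi$ has $I=\pi^2/(A^2\kappa^2J)$, and the sensor noise has $I\le\sigma^{-2}$. Summing over $b$ gives the bound $A^2\|\dv\|^2I$. The first claim follows from $\|\dv\|^2\le\min\{\kappa,\kappa^2\}$.

For the second claim we may assume $\kappa>8T$. The noiseless sum $s$ is at least $\kappa/4$, so $t=(T-s)/\sigma\le-\kappa/(8\sigma)$. For standard Gaussian $Z$, the Fisher information of $\min\{s+\sigma Z,T\}$ about $s$ is
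\[
\frac1{\sigma^2}\Big(\E[Z^21_{Z<t}]+\frac{(\E[Z1_{Z<t}])^2}{\P(Z\ge t)}\Big)
\le\frac2{\sigma^2}\E[Z^21_{Z<t}]\le\frac2{\sigma^2|t|}\le\frac{16}{\sigma\kappa}.
\]
Thus $A^2\|\dv\|^2I\le16/\sigma\le16T/\sigma^2$.
\end{proof}

We now prove the theorem. Let $D$ be the worst-case error of a $\gamma$-limited algorithm. We use finitely many instances, so one small $\gamma$ serves for all of them.

\emph{Step 1: uniform scenes.} Let the entries of a pixel be i.i.d.\ uniform on an interval of half-length $h$. We claim that, for any masks,
\begin{equation}\label{eq:uniform}
\E\Var(\xv_j\mid O)\ge Bh^2/288 .
\end{equation}
Pair the frames. Reveal the masked sum of each pair and any unpaired entry, which can only reduce the left side. Rescale the interval to $[-1,1]$, and order a pair so that $d_1\le d_2$. Given $d_1x_1+d_2x_2$, the entry $x_1$ is uniform on an interval. That interval has length at least $1/2$ whenever $|x_2|\le1/2$. So each of the at least $B/3$ pairs contributes at least $h^2/96$, which proves \eqref{eq:uniform}.

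Take $\Cc=\{\frac12\one\}$ and the interval centered at $1/2$ with $h=\min\{\sqrt\delta,1/2\}$. This gives
\begin{equation}\label{eq:lowdelta}
D\gtrsim\min\{1,\delta\}.
\end{equation}

Next let $\xv=\xt$ be uniform on $[1/4,3/4]^B$ at each of $N=\lfloor cnR/B\rfloor$ pixels, and zero elsewhere. By \eqref{eq:uniform}, $\E\Var(\xv\mid O)\ge c_1NB$ for a universal $c_1>0$. Let $\Ec=\{\Var(\xv\mid O)\ge c_1NB/2\}$, so that $\E[1_\Ec\Var(\xv\mid O)]\ge c_1NB/2$. As decoys take the grid $\{0,1/m,\dots,1\}^{NB}$, padded with zeros, where $m=\lceil\sqrt{2/c_1}\rceil$. For small $c$ it has at most $e^{nR/2}$ points.

The zero pixels contribute equally to all distances, so we drop them. Let $\bar\sv$ be the projection of $\sv$ onto the unit cube, and put $W(\sv)=n+\|\sv-\bar\sv\|_1$. Expanding squares about $\bar\sv$ gives (i) of Lemma~\ref{lem:hide}, and also
\[
\|\xv-\sv\|^2-\min_{\cv\in\Sc}\|\cv-\sv\|^2\ge\|\xv-\bar\sv\|^2+\tfrac12\|\sv-\bar\sv\|_1-\tfrac18c_1NB .
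\]
On $\Ec$, Hoeffding's inequality gives $\|\xv-\bar\sv\|^2\ge c_1NB/4$ with conditional probability $1-e^{-\Omega(n)}$. So (ii) holds, and
\begin{equation}\label{eq:grid}
D\gtrsim R/B .
\end{equation}

\emph{Step 2: sign scenes.} Let $A=1/64$, $J_0=c_0/4$ and $0\le J\le J_0$. On $N=\lfloor fn\rfloor$ pixels, take independent copies of the pixel in Lemma~\ref{lem:faint} with $o=1/2$. Set all other entries to $1/2$, and let $\ov=\frac12\one$. Let $\lambda_J>0$ be an upper bound on $\E\|\E[\ep_j\mid O]\|^2$ for all $j$. We claim that
\begin{equation}\label{eq:two}
D\gtrsim\min\Big\{1,\frac R{\lambda_J+J}\Big\}
\qquad\text{and}\qquad
D\gtrsim\min\Big\{1,\frac R{\lambda_J},\frac\delta J\Big\}.
\end{equation}
Assume first that $\lambda_J\le J_0B$, and let $f$ be $J_0$ times the relevant minimum.

For the first bound, put $\xt=\xv$ and use two terms in Lemma~\ref{lem:decoy}. The signs have $N_1=NB$ and $\rho_1=4\lambda_JN$. The offsets have $N_2=N$ and $\rho_2=4JN$, and are omitted if $J=0$. For the second bound, let $\xt$ contain only the signs. This is admissible because $fJ\le\delta$.

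In both cases the decoy entries lie within $32A=1/2$ of $1/2$. Moreover,
\[
\|\cv-\ov\|^2\le1024\eta A^2NB=\tfrac1{16}A^2NB,\qquad
\|\xt-\ov\|^2\ge(1-\sqrt J)^2A^2NB\ge\tfrac14A^2NB .
\]
So Lemma~\ref{lem:decoy} applies. On $\Ec$, the triangle inequality for standard deviations gives
\[
\Var(\xv\mid O)\ge A^2NB\big(\sqrt{1-c_0}-\sqrt J\big)^2\ge A^2NB/4.
\]
Lemma~\ref{lem:hide} now gives $D\gtrsim f$, which is \eqref{eq:two}.

Take $J=J_0$ and $\lambda_J=\pi^2/J_0$. This gives $D\gtrsim R$ when $B\ge\pi^2/J_0^2$. For smaller $B$ the same follows from \eqref{eq:grid}. Hence
\begin{equation}\label{eq:lowR}
D\gtrsim R\qquad\text{for all masks and all }B\ge2 .
\end{equation}
If $\lambda_J>J_0B$, both bounds in \eqref{eq:two} follow from \eqref{eq:lowR}. So \eqref{eq:two} holds in every case.

\emph{Step 3: Bernoulli masks.} We have $\E[1/\max\{\kappa,1\}]\le2\E[1/(\kappa+1)]\le2/k$. By Lemma~\ref{lem:faint} we may take $\lambda_J=\min\{k/\sigma^2,\ 2\pi^2/(kJ)\}$.
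\begin{itemize}
\item The first bound in \eqref{eq:two}, with $J=0$, gives $D\gtrsim\min\{1,R\sigma^2/k\}$.
\item The first bound, with $J=J_0/\sqrt k$, gives $D\gtrsim\min\{1,R\sqrt k\}$.
\item If $0<\delta\le kR$, the second bound, with $J=J_0\sqrt{\delta/(kR)}$, gives $D\gtrsim\min\{1,\sqrt{kR\delta}\}$. If $\delta>kR$, this follows from \eqref{eq:lowdelta}.
\end{itemize}
Together with \eqref{eq:lowdelta}, these prove (a).

\emph{Step 4: arbitrary masks.} Take the geometric mean of the first two bounds in Lemma~\ref{lem:faint}, and also use $\kappa\le B$ and the third bound. For every mask vector we may take
\[
\lambda_J=\min\Big\{\frac{16\bar T}{\sigma^2},\ \frac\pi{\sigma\sqrt J}\Big\}.
\]
\begin{itemize}
\item The first bound in \eqref{eq:two}, with $J=0$, gives $D\gtrsim\min\{1,R\sigma^2/\bar T\}$.
\item If $\sigma\ge1$, the first bound, with $J=J_0\sigma^{-2/3}$, gives $D\gtrsim\min\{1,R\sigma^{2/3}\}$. If $\sigma<1$, this follows from \eqref{eq:lowR}.
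\item If $0<\delta\le R\sigma$, the second bound, with $J=J_0(\delta/(R\sigma))^{2/3}$, gives $D\gtrsim\min\{1,(R\sigma)^{2/3}\delta^{1/3}\}$. If $\delta>R\sigma$, this follows from \eqref{eq:lowdelta}.
\end{itemize}
Together with \eqref{eq:lowdelta} and \eqref{eq:lowR}, these prove (b).\qed

\subsection{Proof of Corollary~\ref{cor:mask}}

If $T\ge2$ and $k\le T/2$, then $\P(\|\dv_j\|_1>T-1)\le k/\lfloor T\rfloor\le3/4$. Also $\P(z_j\le0)\ge1/2$. So every pixel of every scene is $\frac18$-exposed. Theorem~\ref{thm:upper} with $\alpha=0$ and Theorem~\ref{thm:lower}(a) give the first claim.

Let $k_0=\sigma^{4/3}(R/(R+\delta))^{1/3}$ and $k^*=p^*B=\min\{\bar T/2,\max\{1,k_0\}\}$. Put $X=(R\sigma)^{2/3}(R+\delta)^{1/3}$. Then
\[
\sqrt{k^*R(R+\delta)}\le R+\delta+X,\qquad
\frac{R\sigma^2}{k^*}\le X+\frac{2R\sigma^2}{\bar T}.
\]
Hence $\Delta(k^*)\le2\Delta^*$. Theorem~\ref{thm:lower}(b) gives the matching bound for all masks.\qed

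\subsection{Proof of Theorem~\ref{thm:gap}}

\emph{Part (a).} Let $P_\xv$ be the law of $(\dv,y)$ for a single pixel $\xv$. We claim that, for exposed $\xv$ and any $\uv\in[0,1]^B$,
\begin{equation}\label{eq:hell}
\mathsf h^2(P_\xv,P_\uv)\gtrsim\frac{p\|\xv-\uv\|^2}{k+\sigma^2}.
\end{equation}
Follow the two cases in the proof of Lemma~\ref{lem:pixel}, now with $\theta=8\omega$.

In Case 1, the statistic $Z=\ip{\qv'}\wv$ has mean at least $v\|\wv\|^2/2$ under $P_\xv$. By \eqref{eq:identity} it has mean zero under $P_\uv$. Also $|Z|\le\frac{2\theta}p|\ip{\dv-p\one}\wv|+2\sqrt B\|\wv\|$, so $\E Z^2\le16\theta^2\|\wv\|^2/p$ under both laws. The Cauchy--Schwarz bound
\[
(\E_PZ-\E_QZ)^2\le2(\E_PZ^2+\E_QZ^2)\,\mathsf h^2(P,Q)
\]
gives \eqref{eq:hell}. In Case 2, the event $\{|y-\bar S|\le\omega\}$ has probability at least $15/16$ under $P_\xv$ and at most $1/16$ under $P_\uv$. So $\mathsf h^2\gtrsim1$, while the right side of \eqref{eq:hell} is at most one.

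For a codeword $\cv$, let $\Lambda(\cv)=\sum_j\mathsf h^2(P_{\xv_j},P_{\cv_j})$. By the Bhattacharyya bound, maximum likelihood selects $\cv$ with probability at most $e^{-\Lambda(\cv)/2}$. Thus $\E e^{\Lambda(\xh)/2}\le|\Cc|$, and so $\E\Lambda(\xh)\le2nR$. Part (a) now follows from \eqref{eq:hell}.

\emph{Part (b).} Let $A=1/64$, $N=\lfloor\alpha n\rfloor$ and $t^4=\min\{1,c_0R\sigma^2/(4\alpha k)\}$. With independent uniform signs, define $\xv=\xt$ by
\[
\xv_j=\tfrac12\one+A\ep_j\quad(j\le N),\qquad
\xv_j=\tfrac T{4k}\one+A\sqrt\alpha\,t\ep_j\quad(j>N).
\]
Call these the bright and the dim pixels. The dim entries are at most $17T/(64k)$, and $T-1\ge T/2$. By Markov's inequality, the dim pixels are $\frac18$-exposed.

Apply Lemma~\ref{lem:decoy} with $\ov=\E\xv$. Let $\uv_1$ be the bright signs, scaled by $A$ through $L_1$. Let $\uv_2$ be $t$ times the dim signs, scaled by $A\sqrt\alpha$ through $L_2$.

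If $\|\dv_j\|_1\ge3k/4$ and $z_j\ge-k/16$, a bright pixel saturates whatever its signs are. This event fails with probability at most the left side $v_0$ of \eqref{eq:blown}. Conditioning also on the noise and using Jensen's inequality gives $\E\|\E[\uv_1\mid O]\|^2\le NBv_0$. By \eqref{eq:blown}, we may take $\rho_1=c_0\min\{NB,nR\}$. Lemma~\ref{lem:faint} gives $\E\|\E[\uv_2\mid O]\|^2\le nt^4\alpha k/\sigma^2$, so we may take $\rho_2=c_0nR$.

The decoys lie in the unit cube because $16A\sqrt\alpha\le T/(4k)$. They satisfy
\[
\|\cv-\ov\|^2\le256\eta A^2(N+\alpha n)B\le\tfrac1{32}A^2\alpha nB,
\]
whereas $\|\xt-\ov\|^2\ge A^2NB$. So Lemma~\ref{lem:decoy} applies. Note that the separation comes from the bright pixels, even though we measure the error on the dim ones.

With probability $1-o(1)$, at least $nB/4$ dim entries have a closed mask element. The signs of these entries remain uniform given $O$. Lemma~\ref{lem:hide}, with $\Jc$ the set of dim pixels, gives
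\[
\Err_\Gc\gtrsim\alpha t^2\gtrsim\min\Big\{\alpha,\sqrt{\alpha R\sigma^2/k}\Big\}.
\]
This proves part (b).\qed

\section{Conclusion}

We determined the order of the optimal worst-case error of PnP reconstruction for saturated SCI. We gave an efficient algorithm that attains it and a mask density that is order-optimal among all mask distributions. The analysis reveals two losses relative to exhaustive search: dense masks cost a factor of order $\sqrt k$, and overexposed regions degrade the rest of the image.

The results have limits. The constants are large, so \eqref{eq:pstar} gives a scaling law and not a tuned density, and we report no experiments. The lower bounds are worst-case over codes, with masks drawn independently of the code. They do not apply to methods that inspect the structure of the signal model. Finally, the dependence on $\alpha$ is shown to be sharp only in the noise-limited regime described after Theorem~\ref{thm:gap}.

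\end{document}
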